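# Generic Convergence of the Half-Quadratic Algorithm with Continuation for Non-Convex $\ell_p$-$\ell_q$ Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the half-quadratic algorithm for the $\ell_p$-$\ell_q$ problem when the smoothing parameters decrease during the iteration. Chan and Liang proved that the iterates converge for fixed smoothing and $1\le p,q\le2$. We treat $0<p<1$ and $0<q\le 2$, for any two matrices whose kernels intersect trivially, with an additional condition that excludes ties when $q=1$. The result holds for almost every data vector, and for every data vector if $q<1$. For any nonincreasing positive smoothing parameters tending to zero, the iterates converge from every initial guess. From almost every initial guess, the limit is a strict local minimizer of the unsmoothed problem, and the convergence is linear if the parameters decrease geometrically. No damping, null space property or lower bound on the parameters is needed. We also extend the linear convergence for fixed smoothing to non-convex cases, under stated genericity conditions.

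**Key words.** $\ell_p$ regularization, Half-quadratic, Iteratively reweighted least squares, Continuation, Saddle point avoidance

## 1 Introduction

This paper concerns the $\ell_p$-$\ell_q$ problem

$$\min_{u\in\mathbb R^n}\Big\{\Phi(u):=\frac{\lambda}{p}\|\Psi u\|_p^p+\frac1q\|Au-f\|_q^q\Big\},\tag{1}$$

where $\lambda>0$, $0<p,q\le2$, $f\in\mathbb R^m$, and the norms are taken entrywise. Throughout, we assume that

$$\ker\Psi\cap\ker A=\{0\}.\tag{2}$$

In imaging, $\Psi$ is typically a wavelet, frame or difference matrix, and $A$ models blur or sampling. The choice $p<1$ promotes sparsity, while $q\le1$ is used against impulse noise.

The half-quadratic algorithm (HQA) [7, 3] smooths the two terms of (1) with parameters $\beta,\gamma>0$ and solves one weighted least squares problem per step. Building on [4], Chan and Liang [3, Theorems 3.5 and 3.6] proved that, for $1\le p,q\le2$ and fixed $\beta,\gamma$, the iterates converge linearly to the minimizer of the smoothed problem. For smaller exponents they proved convergence of the objective values only. To solve (1) itself they proposed a continuation in which $\beta,\gamma$ tend to zero, but their theorems do not cover it.

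Much of the later non-convex theory concerns stationary points. For fixed smoothing, the Kurdyka–Łojasiewicz inequality gives convergence of the whole sequence [5, 17]; see [10] for Krylov subspace versions. Stationarity for unsmoothed problems is obtained for reweighted and support shrinking methods in [14, 13]. A local rate of order $2-p$ towards a sparse solution is proved in [6, 18] under null space or range space conditions.

The closest work on local minimality is by Bai, Hu, Wang and Yang [1]. For $\Psi=I$ and a $C^2$ data term, they show that *damped* reweighted iterations avoid strict saddle points, and so reach local minimizers under the strict saddle property. See also [21] for recent work on saddle avoidance in sparse optimization. The avoidance theorems of [12, 15] need a Jacobian that is invertible at least almost everywhere, and [16] extends the local theory to maps that vary with the iteration. The HQA raises three difficulties. Its Jacobian can be singular at every point. Its fixed points move with $\beta,\gamma$. Its weights become infinite in the limit.

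In this paper we analyze the undamped HQA with an arbitrary prescribed nonincreasing continuation. Our main result, Corollary 3.7, is for $0<p<1$ and $0<q\le2$. When $q=1$ it requires a no-tie condition, which holds for instance if $\Psi$ is injective. For almost every $f$, and for every $f$ if $q<1$, the iterates converge from any initial guess. From almost any initial guess they converge to a strict local minimizer of the *unsmoothed* problem (1), with an error that decreases linearly up to an explicit smoothing term. Corollary 3.8 gives non-convex counterparts of the theorems of [3] for fixed smoothing. The main new ingredient is Lemma 2.3: for all data and all positive parameters, the HQA maps into one fixed affine space, on which its Jacobian is invertible almost everywhere.

We assume that the linear systems are solved exactly. Anisotropic total variation is covered, but isotropic total variation is not. We also do not treat the limit $\beta\to0$ when $1\le p<2$.

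In §2 we describe the algorithm and study its Jacobian. The convergence results are proved in §3. The examples in §4 show that the exceptional sets and the no-tie condition cannot be omitted, and §5 concludes.

## 2 The Half-Quadratic Approach with Continuation

### 2.1 The Algorithm

We list the rows of $\Psi$ and $A$ together as $a_i^\top$. For a row of $\Psi$, put $(b_i,c_i,p_i,\epsilon_i)=(0,\lambda,p,\beta)$. For a row of $A$, put $(b_i,c_i,p_i,\epsilon_i)=(f_i,1,q,\gamma)$. By (2), the $a_i$ span $\mathbb R^n$. For $e=(\beta,\gamma)\ge0$, define

$$r_i(u)=a_i^\top u-b_i,\qquad \rho_i=\sqrt{r_i(u)^2+\epsilon_i},\qquad \Phi_e(u)=\sum_i\frac{c_i}{p_i}\rho_i^{p_i}.$$

Thus $\Phi_{(0,0)}=\Phi$. Let $P=\{i:p_i<2\}$. The weights are $w_i=c_i\rho_i^{p_i-2}$ for $i\in P$ and $w_i=c_i$ otherwise. For $e>0$, meaning $\beta,\gamma>0$, one step of the HQA is the real analytic map

$$T_e(u)=\arg\min_v\sum_iw_ir_i(v)^2=C^{-1}\sum_iw_ib_ia_i,\qquad C=\sum_iw_ia_ia_i^\top,\tag{3}$$

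where the weights are evaluated at $(u,e)$. A *schedule* is a sequence $e_k=(\beta_k,\gamma_k)>0$ that is nonincreasing in both components. The algorithm is

$$u^{k+1}=T_k(u^k),\qquad T_k:=T_{e_k}.\tag{4}$$

A constant schedule gives the method analyzed in [3]. A piecewise constant schedule gives Algorithm 1 of [3] with prescribed numbers of inner iterations.

**Lemma 2.1** *Let $e>0$ and $g_i=w_ir_i(T_e(u))$. There is a constant $\chi$, depending only on $\Psi$ and $A$, such that*

$$\|w_iC^{-1}a_i\|\le\chi\quad\text{for all }i.\tag{5}$$

*In particular $\|T_e(u)\|\le\chi\|f\|_1$. Moreover,*

$$\Phi_e(T_e(u))\le\Phi_e(u)-\tfrac12(T_e(u)-u)^\top C\,(T_e(u)-u),\tag{6}$$

$$DT_e(u)=C^{-1}\sum_{i\in P}(2-p_i)\frac{g_i\,r_i(u)}{\rho_i^2}\,a_ia_i^\top.\tag{7}$$

**Proof:** If $B$ has full column rank, then $\|(B^\top WB)^{-1}B^\top W\|$ is bounded over all positive diagonal matrices $W$ [19, 20]. This is (5). Concavity of $t\mapsto t^{p_i/2}$ gives

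$$\Phi_e(v)\le\Phi_e(u)+\tfrac12\sum_iw_i\big(r_i(v)^2-r_i(u)^2\big),$$

and $v=T_e(u)$ gives (6), as in [3]. Finally, (7) follows by differentiating the normal equation $\sum_iw_ir_i(T_e(u))a_i=0$. $\square$

### 2.2 The Rank of the Iteration Map

If $q=2$ and $\ker\Psi\ne\{0\}$, then (7) is singular at every point. In general, its coefficients have both signs, so that cancellation might lower the rank further. We rule this out by finding a point where no coefficient is negative and as many as possible are positive. The tool is Poincaré's construction of an invariant curve (see [2]), with a rescaling that removes resonances.

**Lemma 2.2** *Let $S$ be a real analytic map from a neighborhood of $0\in\mathbb R^n$ to $\mathbb R^n$, with $S(0)=0$. Suppose that $DS(0)h=\omega h$, where $\|h\|=1$ and $\omega>0$. Then there are $\nu>1$ and a real analytic curve $x(s)=sh+O(s^2)$ such that, near $s=0$,*

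$$S(x(s))=\frac{\omega}{\nu}\,x(\nu s).$$

**Proof:** Extend $S$ holomorphically to a ball $\|z\|\le\varrho$ on which $\|DS(z)\|\le M$ and $\|S(z)-DS(0)z\|\le M\|z\|^2$. Consider the holomorphic curves $x$ on $|s|<1$ that are real for real $s$ and satisfy $\|x(s)-sh\|\le|s|^2$. They form a complete metric space with distance $\sup_{s\ne0}\|x(s)-\tilde x(s)\|/|s|^2$.

Take $\nu>\max\{1,2/\varrho,5M/\omega\}$ and set $\mathcal Fx(s)=(\nu/\omega)S(x(s/\nu))$. Since $\|x(s/\nu)\|\le2|s|/\nu$, this is well defined, and

$$\|\mathcal Fx(s)-sh\|\le\frac\nu\omega\Big(\frac{M|s|^2}{\nu^2}+\frac{4M|s|^2}{\nu^2}\Big)\le|s|^2.$$

The Lipschitz constant of $\mathcal F$ is at most $M/(\omega\nu)<1$. Its fixed point is the required curve. $\square$

Let $L$ be the affine hull of $\bigcup_{e>0}T_e(\mathbb R^n)$, and let $L_0$ be the linear space parallel to $L$.

**Lemma 2.3** *Let $0<p,q\le2$, let $f$ be arbitrary, and let $e>0$. There is a point $u\in L$ at which $DT_e(u)$ maps $L_0$ bijectively onto $L_0$. Consequently, if $E\subset L$ is a null set of $L$, then $T_e^{-1}(E)$ is null in $\mathbb R^n$, and $T_e^{-1}(E)\cap L$ is null in $L$.*

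**Proof:** Write $T=T_e$. Call $u\in L$ *concordant* if $\operatorname{sign}r_i(u)=\operatorname{sign}r_i(T(u))$ for all $i\in P$, with $\operatorname{sign}0=0$. A global minimizer of the coercive function $\Phi_e$ is a fixed point of $T$, so concordant points exist. Choose one for which

$$I=\{i\in P:r_i(u)\neq0\}$$

has the largest cardinality. Put $v=T(u)$ and $V=\operatorname{span}\{a_i:i\in I\}$. By (7),

$$DT(u)=C^{-1}\sum_{i\in I}\kappa_ia_ia_i^\top,\qquad\kappa_i>0.$$

This matrix is self-adjoint and positive semidefinite in the inner product defined by $C$. Its range $X=C^{-1}V$ is therefore spanned by eigenvectors with positive eigenvalues, and it maps $X$ bijectively onto $X$. Clearly $X\subset L_0$.

We first show that

$$a_j^\top X=\{0\}\quad\text{for all }j\in P\setminus I.\tag{8}$$

Otherwise some unit eigenvector $h$, with eigenvalue $\omega>0$, has $a_j^\top h\ne0$ for some $j\in P\setminus I$. Apply Lemma 2.2 to $S(x)=T(u+x)-v$. Since $S$ takes values in $L_0$, so does the curve $x(s)$. For $i\in P\setminus I$ we have $r_i(u)=r_i(v)=0$. With $\alpha_i(s)=a_i^\top x(s)$, this gives

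$$r_i(u+x(s))=\alpha_i(s),\qquad r_i\big(T(u+x(s))\big)=\frac\omega\nu\,\alpha_i(\nu s).$$

The analytic function $\alpha_i$ either vanishes identically or has one strict sign for all small $s>0$. Hence these two residuals have the same sign for small $s>0$, and they are nonzero when $i=j$. The signs for $i\in I$ are unchanged, by continuity. So $u+x(s)$ is a concordant point with a larger set $I$, which is a contradiction.

Next let $w_i'$ be the weights at any other point and any positive parameters. Let $v'$ minimize $\frac12\sum_iw_i'r_i^2$ over $v+X$. By (8), $r_i(v')=0$ for $i\in P\setminus I$. Also $w_i'=w_i$ for $i\notin P$. The gradient at $v'$ is therefore

$$d=C(v'-v)+\sum_{i\in I}(w_i'-w_i)r_i(v')a_i\in V.$$

It is orthogonal to $X=C^{-1}V$, so $d^\top C^{-1}d=0$ and $d=0$. Thus $v'$ is the unconstrained minimizer. This proves $L\subset v+X$, and hence $L_0=X$.

By analyticity, both $T:\mathbb R^n\to L$ and $T:L\to L$ are submersions outside null sets. A submersion is locally a coordinate projection, so the last assertion follows from Fubini's theorem. $\square$

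## 3 Convergence Analysis

We first describe the iteration near a limit point, where some weights may be infinite. We then verify a nondegeneracy hypothesis and prove the convergence theorems.

### 3.1 The Iteration near a Critical Point

Fix $\bar e\ge0$ and $\bar u\in\mathbb R^n$. Bars denote values at $(\bar u,\bar e)$. Call row $i$ *locked* if $i\in P$ and $\bar\rho_i=0$. Let $Z$ be the set of locked rows, and put

$$Z'=\{i\in Z:p_i<1\},\qquad Z''=Z\setminus Z',\qquad Y=\{h:a_i^\top h=0\text{ for all }i\in Z\}.$$

The sum of the unlocked terms of $\Phi_{\bar e}$ is analytic near $\bar u$. Its gradient at $\bar u$ is $G=\sum_{i\notin Z}\bar w_ir_i(\bar u)a_i$. Its Hessian is $H=\bar C-K$, where

$$\bar C=\sum_{i\notin Z}\bar w_ia_ia_i^\top,\qquad K=\sum_{i\in P\setminus Z}(2-p_i)\bar w_i\frac{r_i(\bar u)^2}{\bar\rho_i^2}a_ia_i^\top.$$

We call $\bar u$ *critical* if $G\perp Y$. Equivalently, there are multipliers $\bar g_i$ with $G+\sum_{i\in Z}\bar g_ia_i=0$. For $\bar e>0$ this is the usual notion.

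The matrix $\bar C$ is positive definite on $Y$. Let the columns of $N$ be a basis of $Y$, and define

$$\Pi=N(N^\top\bar CN)^{-1}N^\top,\qquad J=\Pi K|_Y,\qquad\Lambda=\lambda_{\max}(J).$$

If $Y=\{0\}$, we set $\Pi=0$ and $\Lambda=0$. The operator $J$ is self-adjoint and positive semidefinite in the inner product $\bar C$ on $Y$, and $I-J$ represents the form $H$. Hence $H$ is nondegenerate on $Y$ exactly when $1$ is not an eigenvalue of $J$. It is positive definite on $Y$ exactly when $\Lambda<1$. For $\bar e>0$, $\Lambda$ is the constant of [3, Theorem 3.6].

Call row $i$ *free* if $a_i$ is not in the span of the other rows. For a free row, $g_i=0$ at every step, and its multiplier, when it is locked, is zero.

**Hypothesis 1** *At every critical point for the parameter $\bar e$:*

(a) *The form $H$ is nondegenerate on $Y$.*

(b) *For each $i\in Z''$ there is a vector $x_i$ with $a_l^\top x_i=\delta_{il}$ for all $l\in Z$. In particular, $\bar g_i=-G^\top x_i$ is unique.*

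(c) *For each $i\in Z''$, we have $|\bar g_i|\neq c_i$ if $p_i=1$. If $p_i>1$, then $\bar g_i\ne0$ or row $i$ is free.*

We call a critical point *spurious* if some $i\in Z''$ has $p_i=1$ and $|\bar g_i|>c_i$, or has $p_i>1$ and $\bar g_i\ne0$. At a non-spurious point satisfying Hypothesis 1, the number

$$\mu:=\max_{i\in Z''}|\bar g_i|/c_i\qquad(\mu:=0\text{ if }Z''=\emptyset)$$

is less than $1$, and all rows of $Z''$ with $p_i>1$ are free.

**Lemma 3.1** *Let $(u_j,e_j)\to(\bar u,\bar e)$ with $e_j>0$.*

(a) *We have $T_{e_j}(u_j)\to\bar u-\Pi G$.*

(b) *If $\bar u$ is critical and satisfies Hypothesis 1(b), then $g_i\to\bar g_i$ for $i\in Z''$.*

(c) *Suppose in addition that all rows of $Z''$ with $p_i>1$ are free. Put $\xi_i=x_i-\Pi\bar Cx_i$. Then the distance from $DT_{e_j}(u_j)$ to the compact set*

$$\mathcal J=\Big\{\Pi K+\sum_{i\in Z'',\,p_i=1}\sigma_i\frac{\bar g_i}{c_i}\,\xi_ia_i^\top\;:\;|\sigma_i|\le1\Big\}$$

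*tends to zero.*

**Proof:** Quantities without bars are evaluated at $(u_j,e_j)$. The weights are bounded away from zero, so $C^{-1}$ is bounded. Let $\Pi'$ be one of its cluster points. For $i\in Z$ we have $w_i\to\infty$, so (5) gives $\Pi'a_i=0$. Since $\Pi'$ is symmetric, it has the form $NBN^\top$. For $h\in Y$ we have $Ch\to\bar Ch$, so $\Pi'\bar Ch=h$. It follows that $\Pi'=\Pi$, and therefore $C^{-1}\to\Pi$.

Because $r_i(\bar u)=0$ on $Z$,

$$T_{e_j}(u_j)-\bar u=-C^{-1}G_j,\qquad G_j:=\sum_{i\notin Z}w_ir_i(\bar u)a_i\to G.\tag{9}$$

This proves (a). For $i\in Z$, it also gives $g_i=-(w_iC^{-1}a_i)^\top G_j$, which is bounded by (5).

For $i\in Z''$, expanding $Cx_i$ shows that

$$w_iC^{-1}a_i=x_i-C^{-1}\sum_{l\notin Z}w_la_la_l^\top x_i\to\xi_i.$$

Since $\xi_i-x_i\in Y$ and $G\perp Y$, we obtain $g_i\to-G^\top x_i=\bar g_i$. This proves (b).

At a critical point $\Pi G=0$, so $T_{e_j}(u_j)\to\bar u$. The unlocked terms of (7) therefore sum in the limit to $\Pi K$. A locked term equals

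$$\frac{2-p_i}{c_i}\;g_i\;\frac{r_i(u_j)}{\rho_i}\;\rho_i^{1-p_i}\;(w_iC^{-1}a_i)\,a_i^\top.$$

It tends to zero if $p_i<1$, and it vanishes if the row is free. For $p_i=1$ it has the stated form up to $o(1)$, with $\sigma_i=r_i(u_j)/\rho_i$. $\square$

When $q=1$, the set $\mathcal J$ need not be a single matrix, and the limiting map need not be differentiable. The following estimate replaces differentiability.

**Lemma 3.2** *Let a schedule tend to $\bar e$. Let $\bar u$ be a non-spurious critical point satisfying Hypothesis 1, and let $\delta>0$. Write vectors as $x=y+z$ with $y\in Y$ and $z\in Y^\perp$. There are a norm*

$$\|x\|_*=\max\{\|y\|_*,\|z\|_*\},\qquad\|y\|_*^2=y^\top\bar Cy,$$

*a closed ball $\mathcal B$ of this norm centered at $\bar u$, and an index $k_0\ge1$ with the following property. If $k\ge k_0$, $u,v\in\mathcal B$, $v-u=x=y+z$ and $T_k(v)-T_k(u)=y'+z'$, then*

$$\|y'-Jy\|_*\le2\delta\|x\|_*,\qquad\|z'\|_*\le\mu\|z\|_*+\delta\|x\|_*.\tag{10}$$

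**Proof:** The seminorm $|x|_Z=\max_{i\in Z}|a_i^\top x|$ is a norm on $Y^\perp$. Let $B\in\mathcal J$. Then $By=Jy$. Also $|Bx|_Z\le\mu|z|_Z$, because $\Pi$ has range $Y$ and $a_l^\top\xi_i=\delta_{il}$ for $l\in Z$.

By compactness of $\mathcal J$, there is $\Gamma_0>0$ such that the $Y$-component of $Bz$ has $\bar C$-norm at most $\Gamma_0|z|_Z$. Put $\|z\|_*=\Gamma_0|z|_Z/\delta$. Writing $Bx=y'+z'$, we get

$$\|y'-Jy\|_*\le\delta\|z\|_*,\qquad\|z'\|_*\le\mu\|z\|_*.$$

By Lemma 3.1(c), we can choose $\mathcal B$ and $k_0$ so that $DT_k$ is within $\delta$ of $\mathcal J$, in the induced operator norm, throughout $\mathcal B$ for $k\ge k_0$. Integration along the segment from $u$ to $v$ gives (10). $\square$

### 3.2 Verification of Hypothesis 1

For the unsmoothed $\ell_1$ data term we need the following no-tie condition. Here $A_S$ consists of the rows of $A$ indexed by $S$.

**Hypothesis 2** *Let $S\subset\{1,\dots,m\}$ and $s\in\{-1,1\}^m$. If $s^\top Ah=0$ for all $h\in\ker\Psi\cap\ker A_S$, then $\ker\Psi\cap\ker A_S=\{0\}$.*

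It holds if $\Psi$ is injective, as for tight frames or differences with a zero boundary condition. It also holds if $\ker\Psi$ consists of the constant vectors, $A\mathbf 1=\mathbf 1$, and $m$ is odd.

**Lemma 3.3** *Hypothesis 1 holds at $\bar e=(\bar\beta,\bar\gamma)$ in each of the following cases.*

(a) *For every $f$, if $p,q<1$ and $\bar e=(0,0)$.*

(b) *For almost every $f$, if $p<1$ and $\bar\beta=0$. When $q=1$ and $\bar\gamma=0$, Hypothesis 2 is also assumed.*

(c) *For almost every $f$, if $\bar\beta>0$ and either $p\ge1$ or $A$ is injective. When $1\le q<2$, it is also assumed that $\bar\gamma>0$.*

**Proof:** In case (a), $Z''$ is empty, and $H=\sum_{i\notin Z}(p_i-1)\bar w_ia_ia_i^\top$ is negative definite on $Y$.

For (b) and (c), we may fix the sets $Z_\Psi$ and $Z_A$ of locked rows of $\Psi$ and $A$, since there are finitely many choices. In case (c), $Z_\Psi$ is empty. Let $Y_\Psi=\ker\Psi_{Z_\Psi}$. Let $O$ be the relatively open subset of $Y_\Psi$ on which no other row of $\Psi$ is locked. Let $R$ be the sum of the unlocked regularization terms, which is analytic on $O$.

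The scalar second derivatives in $R$ are all negative in case (b). They are all positive in case (c) if $p\ge1$. In these two situations, for $u\in O$,

$$h\in Y_\Psi,\quad h^\top\nabla^2R(u)h=0\quad\Longrightarrow\quad\Psi h=0.\tag{11}$$

By (2), or by injectivity of $A$, we have in all cases

$$h\in Y_\Psi,\quad Ah=0,\quad h^\top\nabla^2R(u)h=0\quad\Longrightarrow\quad h=0.\tag{12}$$

Write $t=Au-f$. Let $\psi(\tau)=\tau(\tau^2+\bar\gamma)^{q/2-1}$ be the derivative of an unlocked data term.

*Step 1: independence.* The set $Z''$ can be nonempty only in case (b) with $\bar\gamma=0$ and $1\le q<2$. Then $Z'=Z_\Psi$ and $Z''=Z_A$. Suppose that the rows of $A_{Z_A}$ are linearly dependent on $Y_\Psi$. Then solvability of $A_{Z_A}u=f_{Z_A}$ with $u\in Y_\Psi$ confines $f$ to a proper subspace. Thus Hypothesis 1(b) holds for almost every $f$.

*Step 2: exceptional values of $\psi$ and of the multipliers.* By (12), the set

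$$\mathcal M=\{(u,y)\in O\times\mathbb R^m:\ \nabla R(u)+A^\top y\perp Y_\Psi\}$$

is an analytic manifold of dimension $m$. A critical point $u$ gives a point of $\mathcal M$, with $y_i=\psi(t_i)$ for $i\notin Z_A$ and $y_i=\bar g_i$ for $i\in Z_A$.

We claim that $\{y_i=\tau\}$ is null in $\mathcal M$ if $\tau\neq0$. In case (b), we claim the same for $\tau=0$ if row $i$ is not free.

Suppose first that (11) holds. If the differential of $y_i$ on $\mathcal M$ vanishes at a point, the Lagrange multiplier rule gives $h\in Y_\Psi$ such that $\nabla^2R(u)h\perp Y_\Psi$ and $Ah$ is the $i$-th unit vector. By (11), $\Psi h=0$. Hence row $i$ is free, and $y_i=-h^\top\nabla R(u)=0$ at that point. The level sets in the claim are therefore smooth hypersurfaces or empty.

In the remaining situation, $A$ is injective and $\bar\beta>0$. Then $\mathcal M$ is an affine bundle over $\mathbb R^n$, so it is connected, and it contains $(0,0)$. For $\tau\ne0$, the analytic function $y_i-\tau$ is not identically zero, and the claim follows.

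We apply the claim twice.

- If $q<1$ and $\bar\gamma>0$, then $\psi'$ vanishes only at two points $\pm\tau_0$, and $\psi(\pm\tau_0)\ne0$. We exclude critical points with some $t_i=\pm\tau_0$.
- If $1<q<2$ and $\bar\gamma=0$, we exclude critical points with a locked, non-free data row whose multiplier is zero.

In each situation, divide $\mathbb R$ into the special points ($\pm\tau_0$, or $0$) and the complementary open intervals. On each interval $\psi$ is a diffeomorphism onto its image. Fix which piece contains each $t_l$. Then $t_l$ is either constant or a smooth function of $y_l$. Consequently $f=Au-t$ is a smooth function of $(u,y)$ on an open subset of $\mathcal M$, and it maps null sets to null sets. The excluded critical points thus occur only for a null set of $f$. In particular, Hypothesis 1(c) holds for almost every $f$ when $q>1$.

*Step 3: nondegeneracy, except when $q=1$ and $\bar\gamma=0$.* By Step 2, we need only consider critical points with $\psi'(t_i)\ne0$ for all $i\notin Z_A$. Fix $f_{Z_A}$ and let $f'$ denote the remaining data. Consider the map $(u,f')\mapsto N^\top G$. Its domain is the relatively open set where $u\in O$, $A_{Z_A}u=f_{Z_A}$, and each remaining data row is unlocked with $\psi'(t_i)\ne0$.

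Let $h\in Y$ be orthogonal to the range of the derivative of $G$. The derivatives in $f'$ give $A_ih=0$ for $i\notin Z_A$, so $Ah=0$. The derivative in $u$ then gives

$$0=h^\top Hh=h^\top\nabla^2R(u)h.$$

By (12), $h=0$. The map is therefore a submersion. By the parametric transversality theorem [8], for almost every $f'$ all its zeros in $u$ are nondegenerate. The set of exceptional $f$ is $\sigma$-compact, so Fubini's theorem gives Hypothesis 1(a) for almost every $f$.

*Step 4: $q=1$ and $\bar\gamma=0$.* Let $u$ be critical, and put $s_l=\operatorname{sign}t_l$ for $l\notin Z_A$. Take either $S=Z_A$, or $S=Z_A\setminus\{i\}$ and $s_i=\bar g_i$ for an index $i\in Z_A$ with $|\bar g_i|=1$. Set $s_l=1$ on $S$. For either choice,

$$\nabla R(u)+A^\top s\perp Y_S:=Y_\Psi\cap\ker A_S.$$

Since $\nabla R(u)\perp\ker\Psi$, Hypothesis 2 gives $\ker\Psi\cap\ker A_S=\{0\}$. By (11), $\nabla^2R(u)$ is negative definite on $Y_S$. The choice $S=Z_A$ proves Hypothesis 1(a).

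For the second choice, $u$ is a nondegenerate critical point of $v\mapsto R(v)+s^\top Av$ on $\{v\in O:A_Sv=f_S\}$. Given $f_S$ and $s$, there are only countably many such points. Hence $f_i=A_iu$ lies in a countable set determined by $f_S$. Fubini's theorem gives Hypothesis 1(c) for almost every $f$. $\square$

**Lemma 3.4** *Suppose that Hypothesis 1 holds at $\bar e$, and that each exponent lying in $[1,2)$ has a positive parameter in $\bar e$. Then Hypothesis 1 holds at all $e>0$ near $\bar e$. For these $e$, the values of $\Lambda$ at the local minimizers of $\Phi_e$ are bounded by one constant less than $1$. If $p,q<1$ and $\bar e=(0,0)$, these values tend uniformly to zero as $e\to\bar e$.*

**Proof:** Let $e_j\to\bar e$ with $e_j>0$, and let $u_j$ be critical for $e_j$. These are fixed points of $T_{e_j}$, so they are bounded. Pass to a subsequence with limit $\bar u$. By Lemma 3.1(a), $\bar u$ is critical.

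Here $Z''=\emptyset$, so Lemma 3.1(c) gives $DT_{e_j}(u_j)\to\Pi K$. The nonzero eigenvalues of $\Pi K$ are those of $J$, and none equals $1$. Thus no eigenvalue of $DT_{e_j}(u_j)$ can tend to $1$, which proves the first two assertions.

If the $u_j$ are local minimizers, then $\Lambda<1$ at $\bar u$. When $p,q<1$ and $\bar e=(0,0)$, the form $H$ is negative definite on $Y$. This forces $Y=\{0\}$ and $\Lambda=0$. $\square$

### 3.3 Convergence of $u^k$

**Theorem 3.5** *Let $0<p,q\le2$, and let $\{e_k\}$ be a schedule whose limit $\bar e$ satisfies Hypothesis 1.*

(a) *For every $u^0$, the sequence (4) converges to a non-spurious critical point for $\bar e$.*

(b) *There is an open set $\mathcal U\subset\mathbb R^n$, whose complement has measure zero, such that for $u^0\in\mathcal U$ the limit has $\Lambda<1$ and is a strict local minimizer of $\Phi_{\bar e}$.*

**Proof:** (a) The iterates are bounded by Lemma 2.1, so the matrices $C$ along the sequence are uniformly positive definite. Since $\Phi_{e_{k+1}}\le\Phi_{e_k}$, summing (6) gives $\|u^{k+1}-u^k\|\to0$. By Lemma 3.1(a), every cluster point satisfies $\Pi G=0$ and is therefore critical. So far Hypothesis 1 has not been used.

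By Hypothesis 1(a), the critical points with a given locked set are isolated from one another. There are thus countably many critical points. The cluster set of a bounded sequence whose increments tend to zero is connected. Being countable, it is a single point $\bar u$.

We exclude spurious points as Kuhn [11] did for Weiszfeld's method. For $i\in Z''$,

$$|r_i(u^{k+1})|=\frac{|g_i|}{c_i}\,\rho_i^{2-p_i},$$

where $g_i\to\bar g_i$ and $\rho_i\to0$. If $i$ makes $\bar u$ spurious, the right-hand side is eventually at least $\rho_i>|r_i(u^k)|$. This contradicts $r_i(u^k)\to0$.

(b) By Hypothesis 1(a), $\Lambda\neq1$ at every critical point. Fix a non-spurious critical point $\bar u$ with $\Lambda>1$. We show that it attracts a null set, using the usual cone argument of stable manifold theory [9, 12, 16] together with Lemma 2.3.

Decompose $y=y^++y^-$, where $y^+$ lies in the eigenspace of $\Lambda$ and $y^-$ in its $\bar C$-orthogonal complement in $Y$. Choose $\Lambda'\in[1,\Lambda)$ at least as large as all the other eigenvalues of $J$. Apply Lemma 3.2 with $6\delta<\Lambda-\Lambda'$, and let

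$$\mathcal K=\{x:\ \|y^+\|_*>\max(\|y^-\|_*,\|z\|_*)\}.$$

For $x\in\mathcal K$ we have $\|x\|_*\le\sqrt2\,\|y^+\|_*$. Hence (10) gives

$$\|(y')^+\|_*\ge(\Lambda-3\delta)\|y^+\|_*,\qquad\max\big(\|(y')^-\|_*,\|z'\|_*\big)\le(\Lambda'+3\delta)\|y^+\|_*.$$

So a difference in $\mathcal K$ remains in $\mathcal K$ and grows geometrically for as long as both points stay in $\mathcal B$. One such step, applied to $\bar u$ and $\bar u+y^+$ with $y^+\ne0$ small, also produces a vector $h\in\mathcal K\cap L_0$.

For $k\ge k_0$, let $E_k$ be the set of $v\in L\cap\mathcal B$ such that the iteration started from $v$ at step $k$ never leaves $\mathcal B$. This set is closed, and no two of its points differ by a vector of $\mathcal K$. It therefore meets each line parallel to $h$ at most once, and so it is null in $L$.

By repeated use of Lemma 2.3, the set $\{u^0:u^k\in E_k\}$ is null in $\mathbb R^n$. Every sequence that converges to $\bar u$ has $u^k\in E_k$ for some $k$. Taking countable unions over $k$ and $\bar u$, we conclude that

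$$\mathcal U:=\{u^0:\text{the limit has }\Lambda<1\}$$

has full measure.

Now let $\bar u$ be a non-spurious critical point with $\Lambda<1$, and let $\max\{\Lambda,\mu\}<\theta<1$. For small $\delta$, (10) gives

$$\|T_k(v)-T_k(u)\|_*\le\theta\|v-u\|_*\qquad(u,v\in\mathcal B,\ k\ge k_0).\tag{13}$$

Also $T_k(\bar u)\to\bar u$. For large $k$, the map $T_k$ therefore sends $\mathcal B$ into itself, and every sequence lying in $\mathcal B$ at such a step converges to $\bar u$. Hence $\mathcal U$ is open.

Finally, $G=-\sum_{i\in Z}\bar g_ia_i$ gives

$$\Phi_{\bar e}(\bar u+x)-\Phi_{\bar e}(\bar u)=\sum_{i\in Z}\Big(\frac{c_i}{p_i}|a_i^\top x|^{p_i}-\bar g_i\,a_i^\top x\Big)+\frac12x^\top Hx+o(\|x\|^2).$$

Each $i\in Z$ has $p_i<1$, or has $p_i=1$ and $|\bar g_i|<c_i$, or has $1<p_i<2$ and $\bar g_i=0$. For any $M>0$, each summand is therefore at least $M(a_i^\top x)^2$ when $x$ is small. Since $H$ is positive definite on $Y$, the matrix $H+2M\sum_{i\in Z}a_ia_i^\top$ is positive definite for large $M$. Thus $\bar u$ is a strict local minimizer. $\square$

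To state the rate, define $\eta_k=\eta_k^\beta+\eta_k^\gamma$, where

$$\eta_k^\beta=\begin{cases}0,&p=2,\\ \beta_k-\bar\beta,&p<2,\ \bar\beta>0,\\ \beta_k^{1-p/2},&p<2,\ \bar\beta=0,\end{cases}$$

and $\eta_k^\gamma$ is defined in the same way from $q$ and $\gamma_k$.

**Theorem 3.6** *Under the assumptions of Theorem 3.5, let $u^0\in\mathcal U$ and let $\bar u$ be the limit. For every $\theta$ with $\max\{\Lambda,\mu\}<\theta<1$, there is a constant $\Gamma$ such that*

$$\|u^k-\bar u\|\le\Gamma\Big(\theta^k+\sum_{j=0}^{k-1}\theta^{k-1-j}\eta_j\Big).\tag{14}$$

*In particular,*

$$\limsup_k\|u^k-\bar u\|^{1/k}\le\max\Big\{\Lambda,\ \mu,\ \limsup_k\eta_k^{1/k}\Big\}.$$

*If $p,q<1$ and $\bar e=(0,0)$, then, for some constant $\Gamma$,*

$$\|u^{k+1}-\bar u\|\le\Gamma\big(\|u^k-\bar u\|^{2-\max\{p,q\}}+\eta_k\big).\tag{15}$$

**Proof:** Apply (9) at the pair $(\bar u,e_k)$. The unlocked weights depend smoothly on the parameters, so $G_k=G+O(\eta_k)$. Hence

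$$T_k(\bar u)-\bar u=\sum_{i\in Z}\bar g_i\,C^{-1}a_i+O(\eta_k).$$

For $i\in Z$, (5) gives $\|C^{-1}a_i\|\le\chi/w_i=\chi\epsilon_i^{1-p_i/2}/c_i=O(\eta_k)$. Combining this with (13), we obtain for large $k$

$$\|u^{k+1}-\bar u\|_*\le\theta\|u^k-\bar u\|_*+O(\eta_k).$$

This proves (14).

If $p,q<1$ and $\bar e=(0,0)$, then $H$ is both positive and negative definite on $Y$, so $Y=\{0\}$. The locked rows therefore span $\mathbb R^n$. By (5), at the pair $(u^k,e_k)$,

$$\|C^{-1}\|=O\Big(\max_{i\in Z}\rho_i^{2-p_i}\Big),\qquad\rho_i\le\|a_i\|\,\|u^k-\bar u\|+\sqrt{\epsilon_i}.$$

Now (15) follows from (9) and the boundedness of $G_k$. $\square$

Lemma 3.3(a) and (b) now give our main result.

**Corollary 3.7** *Let $0<p<1$ and $0<q\le2$. Assume (2), and assume Hypothesis 2 if $q=1$. There is a null set $\mathcal N\subset\mathbb R^m$, empty if $q<1$, such that the following holds for every $f\notin\mathcal N$ and every schedule tending to $(0,0)$.*

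*The HQA converges from every initial guess. For all initial guesses in an open set of full measure, its limit is a strict local minimizer of (1), and (14) holds. For these initial guesses, the convergence is r-linear if $\beta_k$ and $\gamma_k$ tend to zero at least geometrically, and (15) holds if $q<1$.*

Lemmas 3.3 and 3.4 give the result for fixed smoothing.

**Corollary 3.8** *Assume (2), and fix $e=(\beta,\gamma)>0$. In each of the following cases, the HQA converges from almost every initial guess to a strict local minimizer of $\Phi_e$, with r-linear rate at most $\Lambda<1$.*

(a) *For any $q$ and $e$, and almost every $f$, if $p\ge1$ or $A$ is injective.*

(b) *For any $q$ and $\gamma$, almost every $f$, and all sufficiently small $\beta$, if $p<1$. Here $\Lambda$ stays bounded away from $1$ as $\beta\to0$.*

(c) *For every $f$ and all sufficiently small $\beta,\gamma$, if $p,q<1$. Here $\Lambda\to0$ as $e\to(0,0)$.*

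*The smallness thresholds depend on the problem, including $f$, and in (b) also on $\gamma$.*

**Remarks**

(a) If $1\le p,q\le2$ and $\bar e>0$, then $\Phi_{\bar e}$ has a positive definite Hessian everywhere [3, Lemma 3.3]. Hypothesis 1 then holds for every $f$, and $\mathcal U=\mathbb R^n$. Theorems 3.5 and 3.6 thus contain the two convergence theorems of [3]. The factor $\Lambda$ for the iterates, in place of the $\sqrt\Lambda$ stated there, is what classical linearization gives in that case.

(b) The null set $\mathcal N$ does not depend on the schedule, but $\mathcal U$ does. Suppose that Algorithm 1 of [3] is run with finitely many prescribed pairs $(\beta,\gamma)$, and that the last pair satisfies Hypothesis 1 and is used indefinitely. Only countably many schedules can then occur. The conclusions for almost every initial guess therefore hold with any terminating stopping rule in the earlier stages.

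## 4 Examples

The following examples show that the three restrictions in Corollary 3.7 are needed. In each, the schedule is arbitrary with limit $(0,0)$.

### 4.1 Exceptional Initial Guesses

Take $\Psi=I_2$, $A=(1\ \ 1)$, $\lambda=1$, $p=1/2$, $q=2$ and any $f\ge3$. Start from the back-projection $u^0=A^\top f$. Then $u^k=(t_k,t_k)$, where

$$t_{k+1}=\frac{f}{2+(t_k^2+\beta_k)^{-3/4}}\ge1.$$

At any point $(t,t)$ with $t\ge1$, the function $\Phi$ is strictly concave in the direction $(1,-1)$. So no cluster point is a local minimizer. The conclusion cannot hold for every initial guess, even for generic data.

### 4.2 Exceptional Data

Take $n=m=1$, $\Psi=A=1$, $\lambda=2$, $p=1/2$, $q=2$ and $f=3$. For $u>0$,

$$\Phi'(u)=u^{-1/2}(\sqrt u-1)^2(\sqrt u+2),\qquad T_k(u)=\frac{3}{1+2(u^2+\beta_k)^{-3/4}}.$$

Each $T_k$ maps $[1,\infty)$ into itself, and $1$ is the only critical point there. By the first paragraph of the proof of Theorem 3.5, every $u^0\ge1$ leads to the limit $1$. This is an inflection point and not a local minimizer. Thus $\mathcal N$ can be nonempty when $q=2$.

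### 4.3 Ties for $q=1$

Take $\Psi=(1\ \ {-1})$, $A=I_2$, $\lambda=1$, $p<1$ and $q=1$, so that Hypothesis 2 fails. Let $0<|f_1-f_2|<1$. The function $\Phi$ is concave on each cell and each edge cut out by the lines $u_1=f_1$, $u_2=f_2$ and $u_1=u_2$. A strict local minimizer must therefore be one of the three vertices.

The vertices $(f_1,f_1)$ and $(f_2,f_2)$ are joined by a segment on which $\Phi$ is constant. At $(f_1,f_2)$, moving $u_1$ towards $u_2$ decreases $\Phi$, because $|f_1-f_2|^{p-1}>1$. For this open set of data, (1) has no strict local minimizer at all.

## 5 Conclusion

We have extended the convergence theory of the HQA to non-convex exponents and to arbitrary nonincreasing continuation. For $p<1$, under (2) and a no-tie condition when $q=1$, the algorithm reaches a strict local minimizer of the unsmoothed problem from almost every initial guess. This holds for almost all data, and for all data when $q<1$.

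The minimizer need not be global, and the constants in the rates depend on the problem, the schedule and the initial guess. Isotropic total variation, inexact linear solves, and vanishing $\beta$ with $1\le p<2$ are not covered by our proofs.
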